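# Uncomputable Tails in Loop-Free Probabilistic Programs with Independent Operands

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Gamma algebra of Liang, Hodgkinson and Mahoney estimates the tail of a probabilistic program in linear time, assuming that the operands of every operation are independent. We show that no algorithm, however slow, can be exact under this assumption. Consider loop-free programs that use each normal or exponential draw once, and that are built from arithmetic, powers, exponentials, logarithms and the single Lipschitz bijection $x-\sin(2\pi x)/2\pi$. Their positive finite tail indices are exactly the positive finite lower limits of computable sequences, just as for arbitrary sampling algorithms. Deciding whether the mean is finite is $\Sigma^0_2$-complete. The tail class remains undecidable when the output is promised to have a generalized Gamma tail, whether polynomial or sub-Gaussian. With only arithmetic and squaring, finding the class is NP-hard, and it is NEXP-hard if non-recursive procedures are allowed.

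## 1 Introduction

A compiler that knows the tail of a target distribution can choose a suitable proposal for importance sampling, or a suitable base distribution for a normalizing flow. The second choice matters because Lipschitz flows cannot turn light tails into heavy ones [5]. Liang, Hodgkinson and Mahoney [9] proposed obtaining this information by static analysis. Their *generalized Gamma algebra* (GGA) labels each random variable with a class of densities $x^\nu e^{-\sigma x^\rho}$ and propagates the labels through a table of operations. The table covers sums, products, powers, reciprocals, exponentials, logarithms and Lipschitz maps.

Among the limitations listed in [9] are dependence between variables, missing tail classes, and models whose structure is not fixed. Their rules for reciprocals, exponentials and logarithms also need extra assumptions. One might hope that a richer algebra would be exact on programs of fixed structure with independent operands. The known undecidability results for moments use loops [6, 7], and those for integrals use each variable many times [13, 15], so neither rules this out.

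We show that no computable algebra is exact on these programs. We construct one random variable $S$, a finite sum of independent explicit terms, such that the tail index of $1/(S-t)$ can be set to any lower limit of a computable sequence in $[1/2,1]$ by choosing the integer $t$. The GGA discards additive constants, so it returns the same answer for every $t$.

The mechanism is that a Lipschitz map can leave a tail almost unchanged while creating singularities of the density at every integer. Under independent sums, the positions of these singularities add. With algebraic coefficients, asking whether a singularity lands on $t$ amounts to solving a system of Diophantine equations, although no draw has been reused. How closely singularities approach $t$ then determines the tail index.

**Contributions.**

- We characterize the positive finite tail indices of loop-free programs that use each draw once and contain one fixed Lipschitz map. They are the same as for arbitrary samplers, and finiteness of the mean is $\Sigma_2^0$-complete (Theorem 1, Corollary 2).
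- We show that the GGA class of such a program is undecidable even when the output is promised to lie in one of two given classes (Theorem 3).
- For purely arithmetic programs we prove NP-hardness. With non-recursive procedures we prove NEXP-hardness, which excludes polynomial time unconditionally (Theorem 4).

## 2 The Limits of Tail Inference

Following [9], we write $X\in(\nu,\sigma,\rho)$ if the density of $|X|$ is asymptotic to $cx^\nu e^{-\sigma x^\rho}$ for some $c>0$, and $X\in\mathcal R_\nu$ if it is asymptotic to $cx^{-\nu}$. The *tail index* of any random variable is

$$\alpha(X)=\liminf_{x\to\infty}\frac{-\log \mathbb P(|X|>x)}{\log x}=\sup\{a\ge0:\mathbb E|X|^a<\infty\}.$$

Members of $\mathcal R_\nu$ have index $\nu-1$. Throughout, $\mathbb N=\{0,1,\dots\}$, $|k|$ is the $\ell^1$ norm of a vector $k$, and $Z$ is a standard normal variable independent of everything else.

The only Lipschitz primitive that we need is

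$$h(x)=x-\frac{\sin 2\pi x}{2\pi}.$$

This is an increasing, analytic, $2$-Lipschitz bijection within distance $1/2\pi$ of the identity. Up to affine changes of variable, it is the "snake" activation function [18].

**Definition 1.** A *read-once program* is a finite expression in real algebraic constants and independent standard normal or standard exponential variables, in which each variable occurs once. The operations are $x+y$, $xy$, $|x|^\beta$ for rational $\beta>0$, $1/x$, $\exp x$, $\log|x|$ and $h(x)$. Each operation must be defined almost surely.

All these operations belong to [9, Table 1], and their operands are independent. For comparison, a *sampler* for $X$ is any algorithm that reads fair bits and, with probability one, outputs for every $n$ a rational within $2^{-n}$ of $X$. Samplers may use loops and recursion. Every read-once program is a sampler.

**Theorem 1.** *There is a read-once program $S$ with the following property. Given an algorithm that lists rationals $a_1,a_2,\ldots\in[1/2,1]$, one can compute $t\in\mathbb N$ such that $X_t=1/(S-t)$ satisfies*

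$$\alpha(X_t)=\liminf_{i\to\infty}a_i .$$

*If $a_i\to a$, then $\mathbb P(|X_t|>x)=x^{-a+o(1)}$ as $x\to\infty$.*

No sampler can do more.

**Corollary 2.** *For $0<\alpha<\infty$, the following are equivalent:*

1. *$\alpha$ is the tail index of a read-once program;*
2. *$\alpha$ is the tail index of a sampler;*
3. *$\alpha$ is the lower limit of a computable sequence of rationals.*

*Finiteness of $\mathbb E|X|$ is a $\Sigma_2^0$ condition on samplers, and the set $\{t\in\mathbb N:\mathbb E|X_t|^{3/4}<\infty\}$ is $\Sigma^0_2$-complete.*

The variables $X_t$ need not belong to any GGA class. An analyzer might therefore be asked to succeed only on outputs that do. This is also impossible. Let $\kappa(v)=(1+v^2)^{-1/2}$, which is $1$-Lipschitz.

**Theorem 3.** *For every $\delta\in(0,1)$ there are a rational $\lambda\in(0,\delta)$ and a read-once program $S'$, using only affine maps, sums, squares and $h$, such that for every $t\in\mathbb N$,*

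$$\frac{Z}{S'-t}\in\mathcal R_{1+d}\qquad\text{and}\qquad Z\,\kappa(S'-t)\in\left(-d,\tfrac12,2\right).$$

*Here $d=\lambda$ if the $t$-th Turing machine halts, and $d=1$ otherwise.*

The first family shows that no algorithm approximates the tail index within any fixed factor. The second is sub-Gaussian. If $\kappa$ is counted as a Lipschitz primitive, it uses none of the operations that [9] marks as needing extra assumptions. In particular, the Lipschitz rule of [9] has no computable replacement that makes the algebra exact.

Finally, we remove $h$. An *arithmetic program* uses standard normals, rational constants written in binary, sums, products and squares. A program *with procedures* is a list of definitions, each of which may call earlier ones, with fresh randomness on every call. Operands are still independent, and the GGA needs only one table look-up per written operation.

**Theorem 4.** *Fix $\delta\in(0,1)$. Let $V$ be an arithmetic program, with the promise that $Z/V\in\mathcal R_2$ or $Z/V\in\mathcal R_{1+\lambda}$ for some $0<\lambda<\delta$. Deciding whether the second case holds is NP-hard for read-once programs, and NEXP-hard for programs with procedures.*

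By the time hierarchy theorem, the problem with procedures has no polynomial-time algorithm. All proofs are in the appendices.

## 3 Construction

### 3.1 Spikes from a Lipschitz map

**Definition 2.** Let $0<\lambda<1$. A random variable has *spikes of order $\lambda$* at a countable family of points $s_k$, with *weights* $W_k$, if it has a density

$$p(x)=\sum_k|x-s_k|^{\lambda-1}\omega_k(x-s_k),$$

where $0\le\omega_k\le W_k$ and each $\omega_k$ has one-sided limits at every point.

Let $H$ be the $R$-fold iterate of $h$, and put $\gamma=3^{-R}$. For independent standard exponentials $E_i$, define

$$U_i=H(4E_i).$$

The map $H$ has a critical point of order $1/\gamma$ at each integer. Thus $U_i$ acts as an unknown ranging over $\mathbb N$, where the value $k$ has weight about $e^{-k/4}$.

**Lemma 5.** *Suppose $\lambda=n\gamma<1$, and let $g_1,\dots,g_n\in C^1[0,\infty)$ satisfy $1/A\le|g_i'(x)|\le A(1+x)$. Then $V=c_0+\sum_i g_i(U_i)$ has spikes of order $\lambda$ at the points $s_k=c_0+\sum_i g_i(k_i)$, $k\in\mathbb N^n$, with weights $C(1+|k|)^ne^{-|k|/4}$. Moreover,*

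$$\mathbb P(|V-s_k|\le\epsilon)\ge C^{-1}(1+|k|)^{-n}e^{-|k|/4}\epsilon^\lambda\qquad(0<\epsilon\le1).\tag{1}$$

*The constant $C$ depends only on $A$, $n$ and $R$.*

### 3.2 A system of equations as one sum

A system $q_0=\dots=q_{D-1}=0$ is *diagonal* if each $q_l$ is an integer linear combination of $1$, the unknowns $x_i$, and their squares. Solutions are always taken in $\mathbb N^n$. With $\theta=2^{1/D}$, put

$$L(x)=\sum_{l=0}^{D-1}\theta^lq_l(x)=c_0+\sum_{i=1}^n(A_ix_i^2+B_ix_i).$$

Completing the square shows that $L(U_1,\dots,U_n)$ is a read-once program. Call the system *monotone* if $B_i\neq0$ and $A_iB_i\ge0$ for all $i$, and the $B_i$ take both signs. In that case Lemma 5 applies to $g_i(x)=A_ix^2+B_ix$.

**Lemma 6.**

*(a) For a diagonal system there is $c>0$ such that every $k\in\mathbb N^n$ is either a solution or satisfies $|L(k)|\ge c(1+|k|)^{-2D}$.*

*(b) The zeros in natural numbers of an integer polynomial are the projections of the solutions of some diagonal system. The added unknowns are polynomially bounded in the original ones.*

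*(c) A diagonal system can be made monotone by adding two unknowns and one equation. Every solution extends, with the new unknowns at most $\sum_{i\in I}x_i$. Here $I$ contains all unknowns except those that occur in just one equation, and there only linearly.*

**Proposition 7.** *For a monotone diagonal system with $\lambda=n\gamma<1$, let $V=L(U_1,\dots,U_n)$. Put $d=\lambda$ if the system has a solution, and $d=1$ otherwise. Then $Z/V\in\mathcal R_{1+d}$ and $Z\kappa(V)\in(-d,\frac12,2)$.*

### 3.3 The universal program

To obtain exponents between $\lambda$ and $1$, we move each spike that comes from a solution slightly away from zero. We then arrange that its weight is a prescribed power of that distance.

Write $\exp_m$ and $\log_m$ for $m$-fold iterates. We use the following bounded form of the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem.

**Theorem 8** (Adleman and Manders [1]; see also [4]). *Let a relation on tuples $z$ of natural numbers be decidable in time bounded by a fixed tower of exponentials. There are an integer polynomial $P$ and an integer $m_0\ge1$ such that the relation holds at $z$ if and only if $P(z,w)=0$ for some tuple $w$ of natural numbers. In that case $w$ can be chosen with $|w|\le\exp_{m_0}(|z|)$.*

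Let $b_t(j)$ be the last rational in $[0,3]$ that machine $t$ prints during its first $j$ steps, or $0$ if there is none. Put $p_t(j)=\lfloor j\,b_t(j)\rfloor$.

Apply Theorem 8 and Lemma 6(b) to the relation $p=p_{t'}(j)$. This gives a diagonal system in $t',j,p$ and further unknowns. Adjoin $q_0=t'-t$ as the first equation, where $t$ is a parameter. Then adjoin unknowns $N,u_1,u_2,y,v,j'$ and the equations

$$u_1=j+N,\quad 2y=u_1^2-j^2-N^2,\quad u_2=p+N,\quad 2v=u_2^2-p^2-N^2,\quad j'=j .$$

Finally, apply Lemma 6(c), noting that $y,v,j'\notin I$. Every solution of the resulting system satisfies

$$j'=j,\qquad y=jN,\qquad v=p_t(j)N.\tag{2}$$

Its polynomial is $L_t=L_0-t$, and the number $n$ of unknowns does not depend on $t$. Choose $R$ so that $\lambda=n\gamma\le1/4$.

Put $m=m_0+3$ and define

$$\psi_l(x,c)=\log_l(c+\exp_l x),\qquad x\ge0,\quad 0\le c\le1.$$

Let $\xi,\xi'$ be two further independent variables, uniform on $[0,1]$ and each generated as $e^{-E}$. The program $S$ is obtained from $L_0(U_1,\dots,U_n)$ by two replacements:

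$$B_yU_y\ \longmapsto\ B_y\,\psi_1(U_y,\xi),\qquad B_{j'}U_{j'}\ \longmapsto\ B_{j'}\,\psi_m(U_{j'},\xi').$$

It is still read-once.

The first replacement displaces a spike by about $e^{-y}$, while a suitable solution has weight about $e^{-(y+v)/4}$. This sets the exponent. The second replacement keeps the spikes with bounded $j$ away from zero, which produces a lower limit instead of an infimum. The randomness of $\xi$ and $\xi'$ prevents the displacements from cancelling a nonzero value of $L_t$.

## 4 Theoretical Examples

**Example 1 (Perfect cuboids).** Small programs already encode classical problems. Let $\theta=2^{1/4}$ and $Y_i=(1+h(h(4E_i)))^2$ for $i=1,\dots,7$. Define

$$V=(1+\theta+\theta^3)Y_1+(1+\theta^2+\theta^3)Y_2+(\theta+\theta^2+\theta^3)Y_3-Y_4-\theta Y_5-\theta^2Y_6-\theta^3Y_7 .$$

The underlying monotone system asks for positive integers $z_i=1+x_i$ with

$$z_1^2+z_2^2=z_4^2,\quad z_1^2+z_3^2=z_5^2,\quad z_2^2+z_3^2=z_6^2,\quad z_1^2+z_2^2+z_3^2=z_7^2.$$

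Here $\lambda=7/9$. By Proposition 7, $Z/V\in\mathcal R_{16/9}$ if some box has integer edges, face diagonals and space diagonal. Otherwise $Z/V\in\mathcal R_2$.

**Example 2 (An uncomputable power law).** Chaitin's constant $\Omega$ [2] is an uncomputable limit of a computable sequence. Choose a rational $\beta$ with $\beta\Omega\in(1/2,1)$. Theorem 1 gives an integer $t$ with

$$\mathbb P\big(|S-t|^{-\beta}>x\big)=x^{-\Omega+o(1)}.$$

No Student distribution with a computable number of degrees of freedom has the same tail index as this program.

## 5 Related Work

**Static analysis of tails.** The program model and the tail classes come from [9]. Zaiser, Murawski and Ong [16] compute guaranteed tail bounds for discrete programs with loops. Our results concern exact or approximate identification of the tail, and do not obstruct one-sided bounds of that kind.

**Hardness of moments.** Kaminski and Katoen [6] showed that finiteness of the expected running time is $\Sigma_2^0$-complete. Kaminski, Katoen and Matheja [7] showed that having infinite variance is $\Pi_2^0$-complete. Both reductions simulate a machine inside a while loop. Corollary 2 reaches the same level without loops, branching or reuse of variables. The reals in that corollary form the class $\Sigma_2$ of Zheng and Weihrauch [17].

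**Diophantine encodings.** Using the sine function to impose integrality goes back at least to Richardson [13], and Wang [15] deduced that convergence of improper integrals is undecidable. Those constructions repeat each variable many times, so they lie outside the independent setting.

The ingredients of Lemma 6(a) and (b) are classical: Liouville's inequality, and Skolem's reduction to quadratic equations (see [10]). What we add is their use inside a convolution and the exact control of the exponent. A recent preprint [12] announces single-fold Diophantine representations. We do not use it, and our construction allows infinitely many witnesses.

**Succinct reductions.** The combinatorial part of Theorem 4 is a standard type of encoding, related to the NEXP-hardness results for circuits over sets of numbers [11, 14]. The new step is the passage from sets of sums to tail classes.

## 6 Conclusion

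Independence and fixed structure do not make tail inference decidable. With one elementary Lipschitz map, read-once programs attain every positive finite tail index that any sampler attains. The results have the following limits.

- The undecidability proofs use the critical points of $h$, and cancellation between terms of opposite sign. We do not settle the cases of bi-Lipschitz primitives, or of programs that are increasing in every input.
- In Theorem 3 the inputs and outputs belong to GGA classes, but intermediate variables such as $U_i$ do not. An analyzer remains free to reject such programs.
- Theorem 4 gives lower bounds only. We do not prove matching upper bounds for arithmetic programs.

# APPENDIX

## A Operations on Spikes

For $\gamma,\gamma'>0$ with $\gamma+\gamma'<1$, the integral

$$J(\gamma,\gamma')=\int_{\mathbb R}|u|^{\gamma-1}|1-u|^{\gamma'-1}\,du$$

is finite.

**Lemma 9.** *Let $V$ have spikes of order $\lambda$ at $s_k$, with weights $W_k$.*

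*(a) Let $V'$ be independent of $V$, with spikes of order $\lambda'<1-\lambda$ at $s'_l$ and weights $W'_l$. Then $V+V'$ has spikes of order $\lambda+\lambda'$ at $s_k+s_l'$, with weights $J(\lambda,\lambda')W_kW_l'$.*

*(b) If $\lambda<a<1$, then $\mathbb E|V|^{-a}\le J(\lambda,1-a)\sum_kW_k|s_k|^{\lambda-a}$.*

*(c) Suppose $\sum_k W_k<\infty$ and $\sum_{s_k\ne0}W_k|s_k|^{\lambda-1}<\infty$. Put $d=\lambda$ if some $s_k$ is zero, and $d=1$ otherwise. Then $\epsilon^{-d}\,\mathbb P(|V|\le\epsilon)$ has a finite limit as $\epsilon\downarrow0$.*

*Proof.* (a) Convolve the $k$-th and $l$-th terms of the two densities, and evaluate at $s_k+s'_l+z$ with $z\ne0$. Rescaling the integration variable by $z$ gives

$$|z|^{\lambda+\lambda'-1}\int_{\mathbb R}|u|^{\lambda-1}|1-u|^{\lambda'-1}\,\omega_k(zu)\,\omega'_l(z(1-u))\,du .$$

The integral is at most $J(\lambda,\lambda')W_kW'_l$. It has one-sided limits in $z$ by dominated convergence.

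(b) The same rescaling gives $\int|x-s|^{\lambda-1}|x|^{-a}\,dx=J(\lambda,1-a)|s|^{\lambda-a}$ for $s\neq0$. If some $s_k=0$, we read the bound as $+\infty$.

(c) Integrate the density term by term over $[-\epsilon,\epsilon]$. A term with $s_k=0$, divided by $\epsilon^\lambda$, is at most $2W_k/\lambda$. It converges because $\omega_k$ has one-sided limits.

For $s\ne0$ we have

$$\int_{-\epsilon}^\epsilon|x-s|^{\lambda-1}dx\le C\epsilon|s|^{\lambda-1}.$$

This is immediate if $|s|\ge2\epsilon$, and otherwise follows from the bound $C\epsilon^\lambda$ on the integral. Hence a term with $s_k\neq0$, divided by $\epsilon$, is at most $CW_k|s_k|^{\lambda-1}$, and it too converges. Dominated convergence of the sums finishes the proof. ∎

**Lemma 10.** *If $\mathbb P(|V|\le\epsilon)\sim c\epsilon^d$ as $\epsilon\downarrow0$, with $c,d>0$, then $Z/V\in\mathcal R_{1+d}$ and $Z\kappa(V)\in(-d,\frac12,2)$.*

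*Proof.* Put $F(\epsilon)=\mathbb P(|V|\le\epsilon)$, so that $F(\epsilon)\le C\epsilon^d$ for all $\epsilon>0$. Let $G(u)$ be either $e^{-u^2/2}$ or $ue^{-u^2/2}$. By dominated convergence, as $x\to\infty$,

$$x^d\,\mathbb E\,G(x|V|)=-\int_0^\infty G'(u)\,x^dF(u/x)\,du\ \longrightarrow\ cd\int_0^\infty G(u)u^{d-1}du>0 .$$

Let $\phi$ be the standard normal density. The two variables in the lemma are symmetric, with densities

$$\mathbb E\big[|V|\phi(xV)\big]\qquad\text{and}\qquad \phi(x)\,\mathbb E\big[\sqrt{1+V^2}\,e^{-x^2V^2/2}\big].$$

The first is asymptotic to a positive multiple of $x^{-1-d}$. Since $1\le\sqrt{1+V^2}\le1+|V|$, the second is asymptotic to a positive multiple of $x^{-d}\phi(x)$. ∎

*Proof of Lemma 5.* The map $H$ is odd, analytic and increasing. It commutes with integer translations, fixes $\pm1/2$, and has positive derivative off $\mathbb Z$. Near zero, $H(x)=cx^{1/\gamma}(1+O(x^2))$ with $c>0$. Therefore

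$$(H^{-1})'(u)=|u|^{\gamma-1}w(u),$$

with $w$ continuous and positive on $[-1/2,1/2]$. For $0<|u|<1/2$ and $k+u>0$, the density of $U=H(4E)$ at $k+u$ is

$$\tfrac14e^{-k/4}e^{-H^{-1}(u)/4}\,|u|^{\gamma-1}w(u).\tag{3}$$

Consider one function $g=g_i$, which is strictly monotone. Put $z=g(k+u)-g(k)$. On the image of the $k$-th cell, the density of $g(U)$ at $g(k)+z$ is $|z|^{\gamma-1}\omega_k(z)$, where

$$\omega_k(z)=\tfrac14e^{-k/4}e^{-H^{-1}(u)/4}\,w(u)\,\frac{|z/u|^{1-\gamma}}{|g'(k+u)|}.$$

This function extends continuously to the closed image of the cell. Set it to zero elsewhere. Since $|z/u|\le2A(1+k)$, we get $\omega_k\le C(1+k)e^{-k/4}$. Thus $g(U)$ has spikes of order $\gamma$ at the points $g(k)$. Repeated use of Lemma 9(a) gives the first claim.

For (1), it suffices that $0\le U_i-k_i\le\epsilon/(2An(1+k_i))$ for every $i$. By (3), the $i$-th event has probability at least $c(1+k_i)^{-1}e^{-k_i/4}\epsilon^\gamma$. These events are independent. ∎

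## B Proofs of Lemma 6, Proposition 7 and Theorem 3

*Proof of Lemma 6.* (a) The polynomial $x^D-2$ is irreducible, so $1,\theta,\dots,\theta^{D-1}$ are linearly independent over $\mathbb Q$. If $k$ is not a solution, then $L(k)$ is a nonzero algebraic integer, and its norm has absolute value at least $1$. Each of its conjugates is $O((1+|k|)^2)$, which gives the bound.

(b) Write the polynomial as $P_+-P_-$ with nonnegative coefficients. Introduce an unknown for each intermediate result in evaluating $P_+$ and $P_-$ by sums and products, and equate the two final results. Replace each product $z=xy$ by $u=x+y$ and $2z=u^2-x^2-y^2$.

(c) Let $D$ count the equations including the new one, which will be linear. This fixes $\theta$ and all the $A_i$. For $i\in I$, choose $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_iA_i\ge0$. Add the equation

$$M\Big(x_+-x_-+\sum_{i\in I}\varepsilon_ix_i\Big)=0.$$

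For a large enough integer $M$, each $B_i$ with $i\in I$ has sign $\varepsilon_i$. For $i\notin I$ we already have $A_i=0\neq B_i$. The coefficients of $x_+$ and $x_-$ have opposite signs. Every solution extends with one of $x_\pm$ equal to zero. ∎

*Proof of Proposition 7.* By Lemma 5, $V$ has spikes at the points $L(k)$, with exponentially decaying weights. Lemma 6(a) shows that the hypotheses of Lemma 9(c) hold, and that a spike lies at zero exactly when the system has a solution. Hence $\epsilon^{-d}\mathbb P(|V|\le\epsilon)$ has a finite limit. By Lemma 10, it remains to show that this limit is positive.

If there is a solution, positivity follows from (1). Otherwise, choose $i,i'$ with $B_i>0>B_{i'}$. By (3), the densities of $g_i(U_i)$ and $-g_{i'}(U_{i'})$ are bounded below, almost everywhere, on compact subsets of $(0,\infty)$. The density of $g_i(U_i)+g_{i'}(U_{i'})$ is therefore bounded below on every compact subset of $\mathbb R$. The same holds after adding the remaining independent terms. Thus $\mathbb P(|V|\le\epsilon)\ge c\epsilon$ for small $\epsilon$. ∎

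*Proof of Theorem 3.* By the DPRM theorem [10], there is an integer polynomial $P$ such that machine $t'$ halts if and only if $P(t',w)=0$ has a solution $w$. Apply Lemma 6(b), adjoin $q_0=t'-t$, and apply Lemma 6(c). Only the constant term depends on $t$, so the resulting polynomial is $L_0-t$. Choose $R$ with $\lambda=n3^{-R}<\delta$, put $S'=L_0(U_1,\dots,U_n)$, and apply Proposition 7. ∎

## C Proofs of Theorem 1 and Corollary 2

Put $\tau_l(x,c)=\psi_l(x,c)-x$ and $\Delta_l(x)=1/\exp_l'(x)$. Since $\exp_l'=\prod_{i=1}^l\exp_i$, we have $\Delta_1(x)=e^{-x}$ and $\Delta_l(x)\le1/\exp_l(x)$ for $x\ge0$.

**Lemma 11.** *Let $l\ge1$, $x\ge0$ and $c\in[0,1]$. Then $2^{-l}\le\partial_x\psi_l(x,c)\le1$ and $0\le\tau_l(x,c)\le\Delta_l(x)$. If $\xi$ is uniform on $[0,1]$, $B\neq0$ and $0<\beta<1$, then for every real $z$,*

$$\mathbb E\,|z+B\tau_l(x,\xi)|^{-\beta}\le C\max\{|z|,\Delta_l(x)\}^{-\beta},\tag{4}$$

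*where $C$ depends only on $l$, $B$ and $\beta$.*

*Proof.* Write $\psi=\psi_l(x,c)$ and $\Delta=\Delta_l(x)$. We have $\exp_l\psi=\exp_lx+c$, and the logarithm is $1$-Lipschitz on $[1,\infty)$. Downward induction on $i$ gives

$$\exp_ix\le\exp_i\psi\le\exp_ix+1\le2\exp_ix\qquad(1\le i\le l).$$

Hence $\exp_l'(x)\le\exp_l'(\psi)\le2^l\exp_l'(x)$. Implicit differentiation yields

$$2^{-l}\le\partial_x\psi\le1,\qquad 2^{-l}\Delta\le\partial_c\psi\le\Delta.$$

Since $\tau_l(x,0)=0$, we get $0\le\tau_l\le\Delta$, and $\tau_l(x,\xi)$ has density at most $2^l/\Delta$.

If $|z|\ge2|B|\Delta$, then $|z+B\tau_l|\ge|z|/2$, which gives (4). Otherwise the expectation is at most

$$\frac{2^l}{\Delta}\int_0^\Delta|z+Bu|^{-\beta}du\le C\Delta^{-\beta},$$

which also gives (4). ∎

*Proof of Theorem 1.* Given the algorithm listing the $a_i$, compute the index $t$ of a machine that prints the numbers $4(a_i-\lambda)-1$ in order. They lie in $[0,3]$ because $\lambda\le1/4$. For $j\ge1$, define

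$$a(j)=\lambda+\frac14\left(1+\frac{p_t(j)}j\right).$$

Apart from an initial segment and errors of at most $1/j$, this is the sequence $(a_i)$ with each term repeated finitely often. So $a_*:=\liminf_j a(j)=\liminf_i a_i$, and $a(j)$ converges if $a_i$ does. Constants below may depend on $t$.

Condition on $\xi$ and $\xi'$. By Lemma 11, Lemma 5 applies to $S-t$ with constants independent of $\xi,\xi'$. Its spikes lie at

$$s_k=L_t(k)+B_y\tau_1(y,\xi)+B_{j'}\tau_m(j',\xi'),$$

where $y,j'$ denote the corresponding coordinates of $k$.

**Upper bound on the tail.** Fix $\lambda<a<a'<a_*$ and put $\beta=a-\lambda$. Lemma 9(b) gives

$$\mathbb E|S-t|^{-a}\le C\sum_{k\in\mathbb N^n}(1+|k|)^ne^{-|k|/4}\,\mathbb E|s_k|^{-\beta}.\tag{5}$$

Applying (4) first in $\xi'$ and then in $\xi$, we obtain

$$\mathbb E|s_k|^{-\beta}\le C\min\big\{|L_t(k)|^{-\beta},\ e^{\beta y},\ \Delta_m(j')^{-\beta}\big\}.$$

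Choose $j_0\ge1$ such that $a(j)\ge a'$ for all $j>j_0$. Split the sum (5) into three parts.

- If $k$ is not a solution, Lemma 6(a) bounds the first entry of the minimum by a polynomial in $|k|$.
- If $k$ is a solution with $j\le j_0$, then $j'=j$, so the third entry is bounded.
- If $k$ is a solution with $j>j_0$, then (2) gives $|k|/4\ge(y+v)/4=(a(j)-\lambda)y\ge(a'-\lambda)y$. The second entry is thus at most $e^{\eta|k|/4}$, where $\eta=(a-\lambda)/(a'-\lambda)<1$.

Each part converges. Hence $\mathbb E|X_t|^a<\infty$ for all $\lambda<a<a_*$, and $\alpha(X_t)\ge a_*$.

**Lower bound on the tail.** Put $T(j)=\exp_{m_0+1}(j)$. We have $p_t(j)\le3j$. By Theorem 8 and Lemma 6(b), for all large $j$ the subsystem expressing $p=p_t(j)$ has a solution with every coordinate at most $T(j)$.

For small $\epsilon>0$, define $\Lambda$ by $(|B_y|+|B_{j'}|)e^{-\Lambda}=\epsilon/2$, so that $\Lambda=\log(1/\epsilon)+O(1)$. Let $j=j(\epsilon)$ be the largest integer with $jT(j)\le\Lambda$. Put $N=\lceil\Lambda/j\rceil$, so that $N\ge T(j)$.

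Extend the solution above to a solution $k$ of the whole system with this value of $N$. By Lemma 6(c), all coordinates other than $y$ and $v$ can be taken to be $O(N)$, which is $o(\Lambda)$. Also $\Lambda\le y=jN\le\Lambda+j$, and $j=o(\Lambda)$. Therefore

$$|k|/4=(a(j)-\lambda)\Lambda+o(\Lambda).\tag{6}$$

For large $j$, we have

$$\exp_{m-1}(j)=T(e^j)\ge(j+1)T(j+1)>\Lambda.$$

So both $\Delta_1(y)$ and $\Delta_m(j)$ are at most $e^{-\Lambda}$. Since $L_t(k)=0$, it follows that $|s_k|\le\epsilon/2$ for all values of $\xi,\xi'$. By (1) and (6),

$$\mathbb P(|S-t|\le\epsilon)\ge C^{-1}(1+|k|)^{-n}e^{-|k|/4}(\epsilon/2)^\lambda=\epsilon^{\,a(j(\epsilon))+o(1)}.$$

As $\epsilon\downarrow0$, the integer $j(\epsilon)$ tends to infinity and takes every large value. Thus $\alpha(X_t)\le a_*$. If $a(j)$ converges, this bound and Markov's inequality give $\mathbb P(|X_t|>x)=x^{-a_*+o(1)}$. ∎

*Proof of Corollary 2.* The implication (1)⇒(2) is immediate.

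For (2)⇒(3), let $X$ have a sampler, and let $f$ be computable with known bounds on its absolute value and Lipschitz constant. Then $\mathbb Ef(X)$ is computable: enumerate bit strings until those that produce a sufficiently accurate output have total probability close to one.

Take $\chi(x)=\min\{1,\max\{0,x-1\}\}$ and $F_n=\mathbb E\chi(|X|/2^n)$. Then

$$\mathbb P(|X|>2^{n+1})\le F_n\le\mathbb P(|X|>2^n).$$

The computable numbers $-\frac1n\log_2(F_n+2^{-n^2})$ therefore have lower limit $\alpha(X)$. So do rational approximations to them with error at most $1/n$.

For (3)⇒(1), let $\alpha=\liminf c_i$. Choose a rational $\beta$ with $\beta\alpha\in[1/2,1]$, and let $a_i$ be the point of $[1/2,1]$ nearest to $\beta c_i$. Theorem 1 gives $t$ such that $|X_t|^\beta$ has index $\alpha$.

Next, $\mathbb E|X|$ is the supremum of the computable numbers $\mathbb E\min\{|X|,n\}$, so its finiteness is a $\Sigma_2^0$ condition. For hardness, recall that finiteness of a computably enumerable set is $\Sigma_2^0$-complete. Put $a_i=1/2$ if a new element is enumerated at stage $i$, and $a_i=1$ otherwise. The corresponding variable $|X_t|^{3/4}$ has index $4/3$ if the set is finite, and index $2/3$ if it is infinite. ∎

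## D Proof of Theorem 4

**A variable with two spikes.** Let $K\ge2$ be a power of two, and put $\gamma=1/K$. The variable

$$Q=(1-Z^K)^K$$

is read-once and uses $2\log_2K$ squarings. The polynomial $(1-z^K)^K$ has real critical points $0$ and $\pm1$, each of order $K$, with critical values $1$ and $0$ respectively.

Consequently the density $p$ of $Q$ is continuous away from $0$ and $1$, is bounded below on compact subsets of $(0,\infty)$, and decays faster than any power. For $b\in\{0,1\}$, the function $|x-b|^{1-\gamma}p(x)$ has finite one-sided limits at $b$, at least one of which is positive. Splitting $p$ at $1/2$ shows that $Q$ has spikes of order $\gamma$ at $0$ and $1$. Also $\mathbb P(|Q-b|\le\epsilon)\ge c\epsilon^\gamma$ for small $\epsilon$.

**Subset sum.** Given nonzero integers $w_1,\dots,w_n$ and an integer $t$, choose the least admissible $K$ with $\lambda=(n+2)/K<\delta$. With independent copies $Q_i$ of $Q$, put

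$$V=\sum_{i=1}^nw_iQ_i+\tfrac12(Q_{n+1}-Q_{n+2})-t.\tag{7}$$

By Lemma 9(a), $V$ has finitely many spikes, of order $\lambda$. One lies at zero exactly when some subset of the $w_i$ sums to $t$.

If such a subset exists, independence gives $\mathbb P(|V|\le\epsilon)\ge c\epsilon^\lambda$. In either case, $Q_{n+1}-Q_{n+2}$ has a density bounded below on compact sets, so $\mathbb P(|V|\le\epsilon)\ge c\epsilon$. Lemmas 9(c) and 10 now show that $Z/V\in\mathcal R_{1+\lambda}$ if the subset exists, and $Z/V\in\mathcal R_2$ otherwise. Subset sum is NP-complete [8], which proves the first claim.

**Tiling.** The following problem is NEXP-complete [3]. The input is a number $r$ in unary and a set $\mathcal T$ of square tiles with edge colours in $\{0,\dots,c\}$, where $c\ge1$. The question is whether the $2^r\times2^r$ grid can be tiled with adjacent colours matching and colour $0$ along the boundary.

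Let tile $\tau$ have left, right, bottom and top colours $\mathsf l_\tau,\mathsf r_\tau,\mathsf b_\tau,\mathsf t_\tau$. Put $M=c|\mathcal T|+1$, $x=M^3$, $y=x^{2^{r+1}}$, and

$$w_\tau=1+M(\mathsf r_\tau x-\mathsf l_\tau)+M^2(\mathsf t_\tau y-\mathsf b_\tau).$$

This integer is nonzero because it is $1$ modulo $M$. Consider the following equation in bits $b_{ij\tau}$:

$$\sum_{0\le i,j<2^r}\ \sum_{\tau\in\mathcal T}b_{ij\tau}\,w_\tau x^iy^j=\sum_{0\le i,j<2^r}x^iy^j.\tag{8}$$

The numbers $M^ax^iy^j$, for $0\le a\le2$ and $0\le i,j\le2^r$, are distinct powers of $M$. In the difference of the two sides of (8), each has a coefficient of absolute value less than $M$. So (8) holds exactly when all these coefficients vanish.

The coefficients with $a=0$ require one tile in each cell. Those with $a=1$ and $a=2$ require matching colours horizontally and vertically, including colour $0$ on the boundary. Thus (8) is a subset sum instance that is solvable exactly when a tiling exists.

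It remains to write (7) for this instance with polynomially many operations. Let $z_1,\dots,z_{2r}$ be the constants

$$x,x^2,x^4,\dots,x^{2^{r-1}},\quad y,y^2,y^4,\dots,y^{2^{r-1}},$$

all obtained by repeated squaring. The right side of (8) is $\prod_l(1+z_l)$. Define procedures

$$Y_0=\sum_{\tau\in\mathcal T} w_\tau Q,\qquad Y_l=Y_{l-1}+z_lY_{l-1}\quad(1\le l\le2r),$$

where each occurrence of $Q$ or $Y_{l-1}$ is a fresh call. Then $Y_{2r}$ is the left side of (8), with the bits replaced by independent copies of $Q$. There are $n=4^r|\mathcal T|$ copies, so $\log_2K=O(r+\log|\mathcal T|)$. The program (7) can therefore be written in polynomial time, which proves NEXP-hardness. ∎
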